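\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{The truncation error of Lubkin's divergent series\\ for a quantum subsystem's mean entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lubkin's series for the mean entropy of an $m$-dimensional subsystem of a random pure state in dimension $mn$ was shown by Dyer to diverge whenever $m\ge3$. We find the error of its $N$th partial sum up to a factor which tends to one as $N\to\infty$, uniformly over all $m\ge3$ and $n\ge1$. It follows that, beyond an order independent of these dimensions, consecutive partial sums bracket the mean entropy. For $3\le m\le n$ and $n\to\infty$ we then determine the best truncation and its error asymptotically, including the leading constant. The least error is exponentially small if $\limsup m/n<3-2\sqrt2$, and is of order $n^{-7/3}$ in a critical window around that ratio. Lubkin's own truncation becomes the best one when $m$ passes $(3-2\sqrt2)n+(0.429\ldots+o(1))n^{3/7}$.
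\end{abstract}

\section{Introduction}

Our starting point is a theorem of Dyer \cite{Dyer} about a series introduced by Lubkin \cite{Lubkin}. Draw a pure state from the invariant measure on the unit sphere of $\mathbb C^m\otimes\mathbb C^n$. Let $\hat\rho$ be its reduced density operator on $\mathbb C^m$, with entropy $S_{m,n}=-\Tr[\hat\rho\ln\hat\rho]$. Expanding about $\hat\rho_0=\hat{\mathbf 1}/m$ and averaging each term gives the formal expression
\begin{equation}\label{series}
\ln m+\sum_{r=1}^\infty T_r,\qquad T_r=\frac{(-m)^r}{r(r+1)}\av{\Tr[(\hat\rho-\hat\rho_0)^{r+1}]},
\end{equation}
for $\av{S_{m,n}}$. Lubkin stopped at $T_1=-(m^2-1)/(2mn+2)$. For $m\le n$ the true value is
\begin{equation}\label{page}
\av{S_{m,n}}=\sum_{l=n+1}^{mn}\frac1l-\frac{m-1}{2n},
\end{equation}
as conjectured by Page \cite{Page} and proved in \cite{FK,SR,Sen}.

Dyer proved that (\ref{series}) converges precisely when $m\le2$. For fixed $m\ge3$ and $n$ he identified the growth rate $(m-1)^rr^{-(m-1)(n-1)-2}$ of its terms. He also deduced from (\ref{page}) that Lubkin's truncation nevertheless has an error of order $n^{-2}$. Bianchi and Don\`a \cite{BD} later described this agreement as accidental. We know of no earlier determination of the errors
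\[
R_N=\av{S_{m,n}}-\ln m-\sum_{r=1}^NT_r,\qquad \cE_{m,n}=\min_{N\ge0}|R_N|
\]
when the order and the dimensions grow together. The related work known to us concerns the eigenvalue density of $\hat\rho$ \cite{ATK,FN}, or the expansion of (\ref{page}) in powers of $1/n$ and its Borel sum \cite{WLB}, which is a different series.

In this paper we strengthen Dyer's divergence theorem to an asymptotic formula for both $T_{N+1}$ and $R_N$ as $N\to\infty$, uniform over the whole divergent range $m\ge3$, $n\ge1$ (Theorem \ref{main}). One consequence is that, after an absolute number of terms, the partial sums are alternately upper and lower bounds for the mean entropy.

We then find $\cE_{m,n}$ asymptotically for $3\le m\le n$ and $n\to\infty$, however $m$ depends on $n$ (Theorem \ref{best}). For small subsystems the divergent series turns out to be exponentially accurate. For example,
\[
\cE_{3,n}\sim\frac{3}{8\sqrt{10}}\,2^{-n},
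\]
and this is attained after about $3n/2$ terms. The behaviour changes at $m/n=3-2\sqrt2$, where the upper edge $(1+\sqrt{m/n})^2$ of the Marchenko--Pastur law \cite{MP} for $m\hat\rho$ reaches $2$. Slightly above this ratio, no truncation does better than Lubkin's.

The proofs start from an exact Laplace transform due to Haagerup and Thorbj\o rnsen \cite{HT}. We extract coefficients by the saddle point method in the manner of Hayman \cite{Hayman}, and use Harper's device \cite{Harper} of turning real zeros into independent random variables. The step which makes the estimates uniform is the positive factorisation (\ref{factor}).

\section{Preliminaries}

Throughout, $m\ge3$ and $n\ge1$, and we write
\[
D=mn,\qquad B=m+n,\qquad a=n-m,\qquad c=\frac mn,\qquad \Gamma^*(x)=\frac{x!\,e^x}{x^x\sqrt{2\pi x}}.
\]
The rising factorial is $(D)_l$. The notation $f\lesssim g$ means $f\le Cg$, and $f\asymp g$ means $f\lesssim g\lesssim f$. We prove uniform limits by taking an arbitrary sequence of parameters and passing to subsequences. In such arguments constants may depend on the sequence, and inequalities are asserted for its late terms. Otherwise constants are absolute.

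Choose one of the $m$ eigenvalues $p$ of $\hat\rho$ uniformly at random, and include this choice in $\av{\cdot}$. Put $X=mp-1\in[-1,m-1]$, $X_\pm=\max(\pm X,0)$ and
\[
\mu_l=\av{X^l},\qquad \nu_l=\av{(1+X)X^l}=\mu_l+\mu_{l+1}.
\]
Since $\mu_1=0$, the $\nu_l$ are also moments of a probability measure. We have $T_r=(-1)^r\mu_{r+1}/(r(r+1))$ and $\av{S_{m,n}}=\ln m-\av{(1+X)\ln(1+X)}$. For $k\ge2$ define
\[
h_k(x)=k(k-1)\int_0^1\frac{w^{k-2}(1-w)}{1+wx}\,dw,\qquad E_k=\frac{\av{X^kh_k(X)}}{k(k-1)}.
\]
Taylor's formula gives $R_0=-E_2$. The first identity below is immediate from the integral, and the second follows by induction:
\begin{equation}\label{rec}
E_k+E_{k+1}=\frac{\mu_k}{k(k-1)},\qquad R_N=(-1)^{k-1}E_k\quad\text{where }k=N+2.
\end{equation}
As $h_k(x)$ is an average of $1/(1+wx)$, we have $0<h_k\le h_k(-1)=k$, and for $k\ge3$
\begin{equation}\label{hk}
1\le(1+x)h_k(x)\le\frac k{k-2}\quad(x\ge0),\qquad |h_k(x)-1|\le2|x|\quad(x\ge-\tfrac12).
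\end{equation}

Let $Z$ be an $m\times n$ matrix of independent standard complex Gaussians, and let $\Psi(s)=\av{\Tr e^{sZZ^\dagger}}$. Theorem 6.4 of \cite{HT} states that, for $s<1$,
\begin{equation}\label{HT}
\Psi'(s)=\frac{D\,F(s^2)}{(1-s)^B},\qquad F(x)={}_2F_1(1-m,1-n;2;x)=\frac1D\sum_{i\ge1}i\binom mi\binom nix^{i-1}.
\end{equation}
Vandermonde's identity gives $F(1)=(B-1)!/(m!\,n!)$.

\begin{lem}\label{gen}
Let $g_l=\binom{D+l}l\nu_l$ and $G(t)=\sum_{l\ge0}g_lt^l$. For real $t$ with $|t|<1/(m-1)$, and $s=mt/(1+t)$,
\begin{gather}
\av{(1-tX)^{-D}}=\frac{\Psi(s)}{m(1+t)^D},\label{M}\\
G(t)=\frac{\Psi'(s)}{D(1+t)^{D+1}}=\frac{F(s^2)}{(1+t)^{(m-1)(n-1)}\,(1-(m-1)t)^B}.\label{G}
\end{gather}
Moreover, with $d=\min(m,n)-1$,
\begin{equation}\label{factor}
G(t)=\prod_{i=1}^d(1+2t+\beta_it^2)\,\exp\sum_{l\ge1}\frac{\gamma_lt^l}l,
\end{equation}
where $\beta_i>1$, $(m-1)^2\le\gamma_1\le m^2$, and $\frac12\le\gamma_l/(B(m-1)^l)\le\frac32$ for $l\ge2$.
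\end{lem}

\begin{proof}
We may realise $\hat\rho$ as $ZZ^\dagger/\Tr ZZ^\dagger$. The trace is independent of $\hat\rho$ and has the gamma distribution of shape $D$. Hence
\[
\Psi(s)=m\av{(1-sp)^{-D}},\qquad \Psi'(s)=D\av{(1+X)(1-sp)^{-D-1}}.
\]
Since $1-sp=(1-tX)/(1+t)$, this and (\ref{HT}) give (\ref{M}) and (\ref{G}).

In terms of Jacobi polynomials, $(d+1)F(x)=(1-x)^dP_d^{(1,|a|)}\bigl(\frac{1+x}{1-x}\bigr)$. The zeros of $P_d^{(1,|a|)}$ lie in $(-1,1)$ \cite{Szego}, so
\begin{equation}\label{zeros}
F(x)=\prod_{i=1}^d(1+\zeta_ix),\qquad\zeta_i>0.
\end{equation}
This gives (\ref{factor}) with $\beta_i=1+m^2\zeta_i$ and
\[
\gamma_l=B(m-1)^l+(-1)^l\bigl[(m-1)(n-1)+2d\bigr].
\]
The bracket lies between $0$ and $(m-1)B$, and $\gamma_1=m^2-1-2d$. The bounds follow because $m\ge3$.
\end{proof}

Next we choose $t$ as a function of the order $k$. For $0<s<1$ set
\begin{equation}\label{saddle}
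W=\sqrt{4D+a^2s^2},\qquad \Lambda=\frac{B+W}{1-s^2},\qquad k=s\Bigl(1-\frac sm\Bigr)\Lambda-ns,
\end{equation}
and
\begin{equation}\label{defs}
t=\frac s{m-s},\qquad V=t\frac{dk}{dt}=s\Bigl(1-\frac sm\Bigr)\frac{dk}{ds},\qquad \xi=\frac k{(D+k)t},\qquad \eta=\frac{G(-t)}{G(t)}.
\end{equation}
We also use the abbreviations
\[
u=(m-1)t,\qquad Q=s(m+W),\qquad \lambda=\sum_{l\text{ odd}}\frac{\gamma_lt^l}l .
\]
By the next lemma, all of these may be regarded as functions of a real variable $k>0$.

\begin{lem}\label{sizes}
The map $s\mapsto k$ is an increasing bijection from $(0,1)$ to $(0,\infty)$, and the following hold.
\begin{enumerate}
\item[(a)] $k\asymp Q/(1-s)$, $V\asymp Q/(1-s)^2$, $\lambda\asymp ms+Bs^3\ln\frac2{1-s}$, and $0<\eta\le e^{-2\lambda}$.
\item[(b)] If $s\le\frac12$, then $\xi\asymp(m+W)/n$ and $\lambda\asymp k\min(1,\xi)$. If $s\ge\frac12$, then $Q\asymp B$ and $1\lesssim\xi\lesssim k/n$.
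\item[(c)] The function $f(s)=1/(1+\xi)$ equals $n/\Lambda+s/m$. It has derivative $1/m-ns/W$, is concave, and has $f(0)=(1+\sqrt c)^{-2}$.
\item[(d)] If $k\to\infty$ and $\xi$ is bounded away from zero, then $\lambda\to\infty$. If also $B\to\infty$, then $\lambda/\ln k\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $W^2=4D(1-s^2)+B^2s^2$, $Bs\le W\le B$ and $0\le sW'\le W$. Differentiation gives
\begin{equation}\label{kprime}
(1-s^2)^2\frac{dk}{ds}=\Bigl(1-\frac{2s}m+s^2\Bigr)(m+W)+n\Bigl(3s^2-s^4-\frac{2s}m\Bigr)+(1-s^2)\Bigl(1-\frac sm\Bigr)sW'.
\end{equation}
The first bracket is at least $\frac89$, and $2ns/m\le\frac23W$. The right side therefore lies between $\frac29(m+W)$ and $6(m+W)$. This proves the first assertion and the estimate for $V$. Integrating, and using $W(s/2)\ge W(s)/2$, gives the estimate for $k$. The rest of (a) follows from (\ref{factor}), since $\frac23s\le u\le s$ and $1-u=(1+t)(1-s)$.

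If $s\le\frac12$, then $k\lesssim B\lesssim D$, so $\xi\asymp Q/(ns)=(m+W)/n$. If in addition $m\le n$, then $\xi\lesssim1$ and $k\xi\asymp sW^2/n\asymp ms+ns^3\asymp\lambda$. If instead $m\ge n$, then $\xi\gtrsim1$ and $k\asymp ms\asymp\lambda$. For $s\ge\frac12$ we have $Q\asymp B$, $k\gtrsim n$ and $\xi\asymp mk/(D+k)$. This proves (b).

Part (c) follows from $D+k=(1-s/m)(D+s\Lambda)$, the identity $(1/\Lambda)'=-s/W$, and the fact that $s/W$ increases. In (d), we have $\lambda\gtrsim k$ when $s\le\frac12$. Otherwise $k\asymp B/(1-s)$ and $\lambda\asymp B\ln\frac2{1-s}$, which also suffices.
\end{proof}

In particular $V\asymp k^2/Q\lesssim k^2$ for $k\ge1$. Finally, let
\begin{equation}\label{I}
j=\frac{2Ds}{W+Bs},\qquad I(s)=-B\ln(1-s)-m\ln\Bigl(1-\frac jm\Bigr)-n\ln\Bigl(1-\frac jn\Bigr).
\end{equation}
Here $j$ is the positive root of $j^2=s^2(m-j)(n-j)$. Logarithmic differentiation of this equation shows that $I'(s)=B/(1-s)+2j/s=\Lambda$. The following estimates are proved in Appendix 1.

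\begin{lem}\label{est}
For $0<s<1$ the following hold.
\begin{enumerate}
\item[(a)] $t\frac d{dt}\ln G=k+O(1)$ and $(t\frac d{dt})^2\ln G=V+O(1)$.
\item[(b)] $\displaystyle G(t)=\frac{\Gamma^*(B)}{\Gamma^*(m)\Gamma^*(n)}\,\frac{(1-s/m)^{D+1}}{\sqrt{2\pi Ds^3W}}\,\exp\Bigl(I(s)+O\Bigl(\frac{1-s}{sW}\Bigr)\Bigr)$.
\item[(c)] If $m\le\frac34n$ and $n\ge120$, then $\displaystyle\av{X_-^l}\lesssim\frac{l!\,G(-t)}{(D)_l\,t^l}$ for every integer $l\ge1$.
\end{enumerate}
\end{lem}

\section{Example case: fixed $m$ and $n$}\label{example}

The general formula will rest on the coefficient estimate
\begin{equation}\label{llt}
\frac{g_lt^l}{G(t)}\sim\frac{1+(-1)^l\eta}{\Gamma^*(B)\sqrt{2\pi V}}\qquad(k\to\infty,\ \ l-k\text{ fixed}).
\end{equation}
We first verify it in fixed dimensions, where it can be read off from a pole.

By (\ref{G}), $G$ is rational, and its only possible poles are $1/(m-1)$ and $-1$. The first is nearer the origin, and as $u\to1$
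\[
G(t)\sim g\,(1-u)^{-B},\qquad g=F(1)(1-1/m)^{(m-1)(n-1)}.
\]
Partial fractions give $g_l\sim g(m-1)^ll^{B-1}/(B-1)!$, that is,
\begin{equation}\label{fixed}
\nu_l\sim\frac{D!}{m!\,n!}\Bigl(\frac{m-1}{ml}\Bigr)^{(m-1)(n-1)}(m-1)^l .
\end{equation}
As $k\to\infty$ we have $s\to1$ and $\eta\to0$. Equations (\ref{saddle}) and (\ref{kprime}) give $k\sim B/(1-u)$ and $V\sim k^2/B$. Hence $u^l\to e^{-B}$, and both sides of (\ref{llt}) are asymptotic to $B^Be^{-B}/(k\,(B-1)!)$.

When the dimensions grow, the pole no longer controls the coefficients, and even and odd orders can behave differently. This is the reason for the term $(-1)^l\eta$.

\section{The general case}

Define
\[
\cA=\binom{D+k}k^{-1}\frac{G(t)\,t^{-k}}{\Gamma^*(B)\sqrt{2\pi V}}.
\]

\begin{lem}\label{nu}
For each fixed integer $i$, as the integer $k$ tends to infinity,
\[
\nu_{k+i}\sim\cA\,\xi^i\bigl(1+(-1)^{k+i}\eta\bigr)
\]
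uniformly in $m\ge3$ and $n\ge1$.
\end{lem}

\begin{proof}
The statement is equivalent to (\ref{llt}) with $l=k+i$. By Section \ref{example} we may assume that $B\to\infty$. Then $\Gamma^*(B)\to1$, and $Q\to\infty$ by Lemma \ref{sizes}.

By (\ref{factor}), the left side of (\ref{llt}) is $\Pr[K=l]$, where
\[
K=\tau_1+\dots+\tau_d+\sum_{r\ge1}r\,\Pi_r
\]
is a sum of independent variables. Each $\tau$ takes the values $0,1,2$ with probabilities proportional to $1,2t,\beta t^2$, and $\Pi_r$ is Poisson with mean $\gamma_rt^r/r$. By Lemma \ref{est}(a), $K$ has mean $k+O(1)$ and variance $V+O(1)$.

The absolute third central moments of the $\tau$'s sum to $O(V)$, and
\[
\sum_rr^2\gamma_rt^r\lesssim ms+\frac{Bs^2}{(1-s)^3}\lesssim\frac Q{(1-s)^3}=o(V^{3/2}).
\]
Expanding the logarithm of each factor of the characteristic function $\phi(\theta)=G(te^{\ii\theta})/G(t)$ to second order therefore gives
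\begin{equation}\label{clt}
\phi(\theta)e^{-\ii l\theta}\to e^{-x^2/2}\qquad\text{for }\theta=x/\sqrt V,\ x\text{ fixed}.
\end{equation}
It remains to justify Fourier inversion. We may assume either that $s$ is bounded away from zero or that $s\to0$.

\emph{Case 1: $s$ is bounded away from zero.} Then $\eta\to0$ and $V\asymp B/(1-u)^2$. The Poisson factors with $r\ge2$ give
\[
|\phi(\theta)|\le\exp\Bigl(-\frac B2\sum_{r\ge2}\frac{u^r}r(1-\cos r\theta)\Bigr).
\]
Since $1-\cos\theta\le2(1-\cos2\theta)+2(1-\cos3\theta)$, we can include the term $r=1$ at the cost of a constant factor in the exponent. Thus, for some $\delta>0$ and all $|\theta|\le\pi$,
\[
|\phi(\theta)|\le\Bigl(1+\frac{4u\sin^2(\theta/2)}{(1-u)^2}\Bigr)^{-\delta B}\lesssim\frac1{1+V\theta^2},
\]
by Bernoulli's inequality. Dominated convergence and (\ref{clt}) give $\sqrt{2\pi V}\Pr[K=l]\to1$.

\emph{Case 2: $s\to0$.} We write
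\begin{equation}\label{fold}
\Pr[K=l]=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\bigl[\phi(\theta)+(-1)^l\phi(\theta+\pi)\bigr]e^{-\ii l\theta}\,d\theta .
\end{equation}
For $r=1,2$ we have $1-\cos r\theta\ge\frac12r^2\sin^2\theta$. So if $Y$ is $\Pi_1$, $2\Pi_2$ or one of the $\tau$'s, its characteristic function has modulus at most $\exp(-\frac12\operatorname{Var}Y\sin^2\theta)$. For a $\tau$, this follows by writing the squared modulus as the mean of $\cos((\tau-\tau')\theta)$, with $\tau'$ an independent copy. The remaining summands have total variance $O(Bs^3)=o(V)$. Hence
\begin{equation}\label{dom}
|\phi(\theta)|,\ |\phi(\theta+\pi)|\le e^{-V\sin^2\theta/3}.
\end{equation}
Note also that $\lambda\sim\gamma_1t+\gamma_3t^3/3$.

If $\lambda\to\infty$, then $\eta\to0$, and the factors $r=1,3$ show that $\phi(\pi+x/\sqrt V)\to0$. Now (\ref{llt}) follows from (\ref{clt})--(\ref{dom}).

Suppose finally that $\lambda$ is bounded. Since $Q\le ms+2\sqrt D\,s+Bs^2\lesssim m+Bs^2\asymp\lambda/s$, we have $td\le s=o(\lambda)$. For $z=te^{\ii\theta}$ with $|\theta|\le\pi/4$ we have $|1+\beta z^2|\ge1$. Replacing $z$ by $-z$ therefore multiplies each quadratic factor of (\ref{factor}) by $e^{O(t)}$. Consequently
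\[
\frac{\phi(\theta+\pi)}{\phi(\theta)}=e^{-2\lambda(1+o(1))}\qquad\text{for }\theta=x/\sqrt V,\ x\text{ fixed}.
\]
At $x=0$ this ratio is $\eta$. So the integrand of (\ref{fold}), divided by $1+(-1)^l\eta$, tends to $e^{-x^2/2}$.

For even $l$, (\ref{dom}) supplies a dominating function. For odd $l$, telescope $\phi(\theta)-\phi(\theta+\pi)$ by changing one independent factor at a time. The factor belonging to a summand $Y$ changes by at most $2\Pr[Y\text{ odd}]$, and these quantities sum to at most $4td+2\lambda\lesssim\lambda$. The factor for $2\Pi_2$ does not change. Omitting any other single factor weakens (\ref{dom}) by at most a constant, because $\Pi_1$ and each $\tau$ have bounded variance. Thus
\[
|\phi(\theta)-\phi(\theta+\pi)|\lesssim\lambda\,e^{-V\sin^2\theta/3}.
\]
Since $1-\eta\ge1-e^{-2\lambda}\gtrsim\lambda$, dominated convergence applies again.
\end{proof}

We can now pass from the moments $\nu_k$ to the terms and errors of the series.

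\begin{thm}\label{main}
Let $k=N+2$, let $s\in(0,1)$ solve (\ref{saddle}), and define $t,V,\xi$ by (\ref{defs}). As $N\to\infty$,
\begin{equation}\label{RN}
R_N\sim(-1)^{N+1}\binom{mn+k}k^{-1}\frac{G(t)+(-1)^NG(-t)}{k^2(1+\xi)^2\,t^k\,\Gamma^*(m+n)\sqrt{2\pi V}},\qquad T_{N+1}\sim(1+\xi)R_N,
\end{equation}
where $G$ is the rational function (\ref{G}). In both relations the ratio of the two sides tends to $1$ uniformly over all $m\ge3$ and $n\ge1$.
\end{thm}

\begin{proof}
By (\ref{rec}) and Lemma \ref{nu}, it is enough to show that
\begin{equation}\label{goal}
\av{X^k}\sim\frac{\nu_k}{1+\xi},\qquad \av{X^kh_k(X)}\sim\frac{\nu_k}{(1+\xi)^2}.
\end{equation}

\emph{Case 1: $\xi$ is bounded away from zero.} Lemmas \ref{sizes}(d) and \ref{nu} give $\nu_{k+i}\sim\cA\xi^i$. We claim that
\begin{equation}\label{neg}
k\av{X_-^{k-2}}=o(\nu_{k-2}).
\end{equation}
As $X_-\le1$, this holds whenever $\nu_{k-2}$ grows at least exponentially in $k$. For fixed dimensions that is so by (\ref{fixed}). If $B\to\infty$ with $m>\frac34n$, then the coefficient of $t^2$ in (\ref{G}) gives
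\[
\nu_2=\frac{(m^2-1)(D+m^2-2)}{(D+1)(D+2)}\ge\frac54 .
\]
Jensen's inequality gives $\nu_l\ge(5/4)^{l/2}$ for even $l$, and $\nu_{k-2}\sim\xi\nu_{k-3}$ deals with odd $k$. If $B\to\infty$ with $m\le\frac34n$, Lemma \ref{est}(c) gives
\[
\av{X_-^{k-2}}\lesssim\frac{D+k}D\sqrt V\,\eta\,\nu_{k-2}\lesssim k^2e^{-2\lambda}\nu_{k-2},
\]
and Lemma \ref{sizes}(d) completes the proof of (\ref{neg}).

Write $\av Y_+=\av{(1+X)X_+^kY}/\cA$. By (\ref{neg}), $\av{(\xi/X)^i}_+\to1$ for $i=0,1,2$. Hence $\av{(\xi/X-1)^2}_+\to0$. For $X>0$ the ratio $(1+\xi)/(1+X)$ lies between $1$ and $\xi/X$, so
\[
\Bigl\langle\Bigl(\frac{1+\xi}{1+X}\Bigr)^i\Bigr\rangle_+\to1\qquad(i=1,2).
\]
With (\ref{hk}), this shows that the event $X>0$ contributes the right sides of (\ref{goal}). The event $X<0$ contributes at most $k\av{X_-^{k-2}}=o(\nu_k/(1+\xi)^2)$.

\emph{Case 2: $\xi\to0$.} By Lemma \ref{sizes}(b), $c\to0$ and $\lambda\asymp k\xi$. Thus $\nu_k\gtrsim\cA\min(1,k\xi)$, and so $\cA\xi=o(\nu_k)$. For $h=1$ or $h=h_k$, splitting at $X=-\frac12$ and using (\ref{hk}) gives
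\[
|\av{X^kh(X)}-\nu_k|\lesssim\av{(1+X)|X|^{k+1}}+k\,2^k\av{X_-^{2k}}.
\]
The first term equals $\nu_{k+1}$ for odd $k$, and is at most $\sqrt{\nu_k\nu_{k+2}}$ for even $k$. In both cases it is $O(\cA\xi)$. By Lemma \ref{est}(c), the second term is at most a constant times
\[
k\,2^k\frac{(2k)!\,G(t)}{(D)_{2k}\,t^{2k}}\le k(4\xi)^k\frac{k!\,G(t)}{(D)_k\,t^k}\lesssim k^3(4\xi)^k\cA=o(\cA\xi).
\]
This proves (\ref{goal}).
\end{proof}

For fixed dimensions $\xi\to m-1$, so (\ref{fixed}) and (\ref{goal}) recover Dyer's growth rate, now with its constant. They also show that $|R_N|\to\infty$, so the minimum defining $\cE_{m,n}$ is attained.

\begin{cor}\label{envelop}
There is an absolute constant $N_0$ such that $0<R_N/T_{N+1}<1$ for all $N\ge N_0$, $m\ge3$ and $n\ge1$. Thus $\av{S_{m,n}}$ lies strictly between the $N$th and $(N+1)$th partial sums. Moreover, uniformly in these dimensions as $N\to\infty$,
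\[
R_N\sim\frac{T_{N+1}^2}{T_{N+1}-T_{N+2}}.
\]
\end{cor}

\begin{proof}
Since $0<\eta<1$, Theorem \ref{main} gives $E_k>0$ for all $k$ beyond an absolute constant. By (\ref{rec}), $T_{N+1}/R_N=1+E_{k+1}/E_k>1$. Next, (\ref{defs}) gives
\begin{equation}\label{dxi}
\frac{d\ln\xi}{dk}=\frac D{k(D+k)}-\frac1V,
\end{equation}
which is $O(1/k)$. The values of $\xi$ at $k$ and $k+1$ are therefore asymptotically equal. Hence $-T_{N+2}/T_{N+1}\sim E_{k+1}/E_k$ by (\ref{RN}), and the last assertion follows.
\end{proof}

The last expression is the correction used in Aitken's $\Delta^2$ process.

\section{The best truncation}

In this section $3\le m\le n$ and $n\to\infty$. Then $k\asymp sW/(1-s)$, so the error term in Lemma \ref{est}(b) is $O(1/k)$. Inserting that lemma and Stirling's formula into (\ref{RN}), we find that whenever $k\to\infty$,
\begin{equation}\label{elem}
|R_N|\sim\frac{1+(-1)^k\eta}{\Gamma^*(m)}\,P(k)\,e^{\Theta(k)},\qquad
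P(k)=\frac{1-s/m}{k^2(1+\xi)^2}\sqrt{\frac k{2\pi(D+k)Vs^3W}},
\end{equation}
where
\begin{equation}\label{Theta}
\Theta(k)=k\ln\xi+I(s)+D\ln\frac{D(1-s/m)}{D+k}=\int_0^k\ln\xi(\kappa)\,d\kappa .
\end{equation}
To see the second equality, regard the middle expression as a function of $k$ and $s$ separately, with $\xi=k/((D+k)t)$. Its $s$-derivative vanishes by (\ref{saddle}), its $k$-derivative is $\ln\xi$, and $\Theta(0)=0$.

Truncations of bounded order must also be considered. They are covered by the following lemma, proved in Appendix 2. Part (a) is the estimate of Lubkin's error given in \cite{Dyer}.

\begin{lem}\label{low}
Let $N\ge0$ be fixed, $3\le m\le n$ and $n\to\infty$.
\begin{enumerate}
\item[(a)] $R_1\sim-5(m^2-1)/(12m^2n^2)$.
\item[(b)] If $m\to\infty$ and $N\ne1$, then $|R_N|\asymp c^{1+\lceil N/2\rceil}$, with constants depending on $N$.
\item[(c)] If $m$ is fixed, then $|R_N|\ge n^{-C}$ for some $C=C(m,N)$ and all large $n$.
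\end{enumerate}
\end{lem}

Put
\[
\omega=1+\sqrt2,\qquad c_*=\omega^{-2}=3-2\sqrt2,\qquad C_*=\frac{\omega^{3/2}}{8\sqrt\pi},\qquad \epsilon=\ln(c+2\sqrt c).
\]
Thus $\epsilon=\ln\xi(0)$ has the sign of $c-c_*$, and $\epsilon\sim(2+\sqrt2)(c-c_*)$ as $c\to c_*$. For $c<c_*$ we have $a^2>4D$, so the equation
\begin{equation}\label{quad}
(D^2-a^2)s^2-m(2nB-a^2)s-\tfrac14m^2(a^2-4D)=0
\end{equation}
has exactly one positive root $s_*$. Let $z_*=1-2s_*/m$. Every sequence of dimensions has a subsequence covered by one of the following three cases.

\begin{thm}\label{best}
Let $3\le m\le n$ and $n\to\infty$, and let $N_{\rm opt}$ be any order at which $|R_N|$ is least.
\begin{enumerate}
\item[(i)] If $n^{2/3}\epsilon\to-\infty$, then $N_{\rm opt}\sim ns_*/z_*$ and, with $I$ as in (\ref{I}),
\begin{equation}\label{sub}
\cE_{m,n}\sim\frac{z_*^{D+3}\,e^{I(s_*)}}{4\Gamma^*(m)\,n^2s_*^{7/2}\sqrt{2\pi D\,(2ns_*^2+2nz_*-Bz_*^2)}}.
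\end{equation}
In particular $-\ln\cE_{m,n}\gtrsim n(c_*-c)^{3/2}$.
\item[(ii)] If $n^{2/3}\epsilon\to x\in\mathbb R$, and $y$ is the positive root of $\omega y^3+xy=\frac72$, then $N_{\rm opt}\sim yn^{2/3}$ and
\[
\cE_{m,n}\sim C_*\,y^{-7/2}e^{xy+\omega y^3/3}\,n^{-7/3}.
\]
\item[(iii)] If $n^{2/3}\epsilon\to+\infty$, then
\[
\cE_{m,n}\sim\min\Bigl\{\frac5{12n^2},\ C_*\Bigl(\frac{2e\,\epsilon}7\Bigr)^{7/2}\Bigr\}.
\]
If the ratio of the first entry to the second has upper limit less than $1$, then eventually $N_{\rm opt}=1$. If it has lower limit greater than $1$, then $N_{\rm opt}\sim7/(2\epsilon)$.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume that $N_{\rm opt}$ is either constant or tends to infinity. We use the function $f$ of Lemma \ref{sizes}(c). Note that the derivative of $\ln\xi=\ln(1/f-1)$ with respect to $f$ is at most $-4$, with equality at $f=\frac12$.

\emph{Part (i): the minimum of $\Theta$.} The concave function $f$ has $f(0)>\frac12>1/m=f(1)$, so it equals $\frac12$ at exactly one point. There $\Lambda=2n/(1-2s/m)$. Substituting this in the identity $(1-s^2)\Lambda^2-2B\Lambda+a^2=0$ gives (\ref{quad}), so the point is $s_*$. Hence $\Theta$ is least at the corresponding order, which by (\ref{saddle}) is $k_*=ns_*/z_*$.

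From $\Lambda\ge n/(1-s)$ we get $s_*\le m/(2m-2)\le\frac34$. Equation (\ref{quad}) gives $s_*\asymp1/m+\sqrt{c_*-c}$. Either $c_*-c\ge c_*/2$, or $m\asymp n$ and $c_*-c\ge n^{-2/3}$. In both cases
\[
s_*^2\asymp c_*-c\asymp f(0)-\tfrac12,\qquad H:=ns_*^3\to\infty .
\]

At $k_*$ we have $\xi=1$, $D+k_*=D(1-s_*/m)/z_*$ and $W=2n(1-s_*^2)/z_*-B$. Equation (\ref{dxi}) and Lemma \ref{sizes}(c) give
\[
\frac{DVW}{k_*(D+k_*)}=W+4s_*\Bigl(1-\frac{s_*}m\Bigr)\Bigl(ns_*-\frac Wm\Bigr)=2ns_*^2+2nz_*-Bz_*^2.
\]
Thus the right side of (\ref{sub}) is exactly $\cE_*:=P(k_*)e^{\Theta(k_*)}/\Gamma^*(m)$.

\emph{Orders near $k_*$.} For $s\le\frac78$, Lemma \ref{sizes}(a) gives $d\ln k/d\ln s\asymp1$. So $k\sim k_*$ is equivalent to $s\sim s_*$. It implies $\xi\to1$, $\eta\to0$ and, using (\ref{kprime}) for $V$, that $P(k)\sim P(k_*)$. For such orders (\ref{elem}) gives $|R_N|\ge(1+o(1))\cE_*$, with asymptotic equality at $k=\lceil k_*\rceil$. It remains to exclude all other orders.

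\emph{Other growing orders.} Suppose that $k\to\infty$ and $k/k_*$ stays away from $1$, and put $w=\max(1,k/k_*)$. Concavity gives
\[
|f(s)-\tfrac12|\ge\bigl(f(0)-\tfrac12\bigr)|1-s/s_*| .
\]
So $|\ln\xi|\gtrsim s_*^2$ on the half of the interval between $k_*$ and $k$ which is farther from $k_*$. Therefore
\begin{equation}\label{gap}
\Theta(k)-\Theta(k_*)\gtrsim s_*^2|k-k_*|\gtrsim Hw .
\end{equation}

For $k\le k_*$ we have $P(k)\asymp k^{-2}(Ds^3W)^{-1/2}\gtrsim P(k_*)$. For $k\ge k_*$, each of $s$, $W$, $(1-s)^{-1}$, $D+k$ and $1+\xi$ is at most $O(w)$ times its value at $k_*$. For the first three this holds because they are nondecreasing and their product is of order $k$; for the last two it is clear from (\ref{defs}). Since $V\asymp k/(1-s)$, we get $P(k)\gtrsim w^{-7}P(k_*)$ in both cases.

Lemma \ref{sizes} also gives $1-\eta\gtrsim\min(1,\lambda)\gtrsim\sqrt c$. Finally $\ln(1/c)=o(H)$, because $H\asymp n$ if $c\le c_*/2$. With (\ref{elem}) and (\ref{gap}), these bounds show that $|R_N|/\cE_*\to\infty$.

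\emph{Fixed orders.} The argument for (\ref{gap}) also applies at $k=0$, and gives $-\Theta(k_*)\gtrsim H$. Also $W\asymp n$ at $k_*$, so $P(k_*)\asymp n^{-3}m^{-1/2}s_*^{-7/2}\to0$. Hence $-\ln\cE_*\gtrsim H$. If $c\to0$, then $\cE_*$ is exponentially small in $n$. If $c$ is bounded away from zero, then $\cE_*=o(n^{-7/3})$. In either case Lemma \ref{low} excludes a fixed order. This proves (i).

\emph{Parts (ii) and (iii).} Now $m\asymp W\asymp n$, $k\asymp ns/(1-s)$ and $\xi\gtrsim1$. In particular $s\asymp\min(k/n,1)$, and $\eta\to0$ when $k\to\infty$. By Lemma \ref{sizes}(c),
\begin{equation}\label{fdiff}
f(0)-f(s)=\int_0^s\frac{n\sigma\,d\sigma}{W(\sigma)}-\frac sm\ge\frac{s^2}4-\frac sm .
\end{equation}
Thus $\ln\xi\ge\epsilon+s^2/2$ for $s\ge8/m$. For $s\le8/m$ we have $k=O(1)$ and $\ln\xi=\epsilon+O(n^{-2})$. Lemma \ref{sizes} gives $P(k)\gtrsim k^{-7/2}(1+k/n)^{-3}$. The last factor can be absorbed in the exponential, so for some $\delta>0$
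\begin{equation}\label{lower}
|R_N|\gtrsim k^{-7/2}\exp\bigl(\epsilon k+\delta k\min(k/n,1)^2\bigr)\qquad(k\to\infty).
\end{equation}

If $c\to c_*$, $k\to\infty$ and $k=o(n)$, then $s\sim k/n$, $V\sim k$, $W\sim2n/\omega$ and $\xi\to1$. The equality in (\ref{fdiff}) then gives $\ln\xi-\epsilon\sim\omega k^2/n^2$. So (\ref{elem}) becomes
\begin{equation}\label{local}
|R_N|\sim C_*k^{-7/2}\exp\Bigl(\epsilon k+\frac{\omega k^3}{3n^2}\Bigr)\qquad\bigl(c\to c_*,\ k\to\infty,\ k=O(n^{2/3})\bigr).
\end{equation}

In case (ii), (\ref{local}) gives $\cE_{m,n}=O(n^{-7/3})$. Lemma \ref{low} excludes fixed orders, and (\ref{lower}) forces $N_{\rm opt}\asymp n^{2/3}$. It remains to minimise $y^{-7/2}e^{xy+\omega y^3/3}$ over $y>0$. The unique minimum is at the stated root.

In case (iii), Lemma \ref{low} shows that $|R_1|\sim5/(12n^2)$ and that no other fixed order can be optimal. If $\epsilon$ is bounded away from zero, (\ref{lower}) excludes growing orders. If $\epsilon\to0$, then $1/\epsilon=o(n^{2/3})$, and by (\ref{local}) the order $k=\lceil7/(2\epsilon)\rceil$ has error asymptotic to $C_*(2e\epsilon/7)^{7/2}$. By (\ref{lower}), a growing order which does at least as well must have $k\asymp1/\epsilon$. By (\ref{local}) it then has $k\sim7/(2\epsilon)$ and the same error asymptotically. Comparing the two candidates proves (iii).
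\end{proof}

\begin{cor}
For fixed $m\ge3$ and $n\to\infty$, we have $N_{\rm opt}\sim mn/(2m-4)$ and
\[
\cE_{m,n}\sim\frac{m^{2m-4}\,n^{m-3}}{2^{m-2}\,m!\,(m-1)^{m-3/2}(m-2)^{m-3}\sqrt{3m-4}}\left[2\Bigl(\frac{m-2}{m-1}\Bigr)^{m-1}\right]^n.
\]
\end{cor}

\begin{proof}
Equation (\ref{quad}) gives $s_*=s_0+O(1/n)$ with $s_0=m/(2m-2)$. From $j^2=s_*^2(m-j)(n-j)$ we get $m-j\sim m^2/(ns_*^2)$. Hence $e^{I(s_*)}\sim(1-s_*)^{-B}(ens_*^2/m)^m$. The function $(1-2s/m)^m/(1-s)$ is stationary at $s_0$, so we may replace $s_*$ by $s_0$ even in its $n$th power. Finally,
\[
2ns_*^2+2nz_*-Bz_*^2\sim ns_0\,\frac{3m-4}{m-1}.
\]
Substitution in (\ref{sub}) gives the result.
\end{proof}

\begin{cor}
Let
\[
\theta_*=\frac7{2e(2+\sqrt2)}\Bigl(\frac5{12C_*}\Bigr)^{2/7}=0.429\ldots,
\]
and fix $\delta>0$. For all large $n$, Lubkin's truncation $N=1$ is the unique best truncation if $c_*n+(\theta_*+\delta)n^{3/7}\le m\le n$. It is not a best truncation if $3\le m\le c_*n+(\theta_*-\delta)n^{3/7}$.
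\end{cor}

\begin{proof}
In cases (i) and (ii) of Theorem \ref{best}, $N_{\rm opt}\to\infty$. In case (iii), the two entries of the minimum are equal when $\epsilon=(2+\sqrt2)\theta_*n^{-4/7}$. Now use the fact that $\epsilon$ increases with $c$, with $\epsilon\sim(2+\sqrt2)(c-c_*)$ near $c_*$.
\end{proof}

\section{Discussion and Conclusions}

The divergence of Lubkin's series is consistent with very high accuracy. For each fixed $m\ge3$, a suitable partial sum agrees with Page's formula beyond every power of $1/n$. The proof of Theorem \ref{main} shows why: when $\xi$ is not small, the $k$th moment is dominated by eigenvalues with $mp-1\approx\xi$. The terms begin to grow only when these eigenvalues reach the boundary $p=2/m$ of the interval on which the Taylor series converges.

For $m/n$ tending to a limit in $(3-2\sqrt2,1]$, typical states already have eigenvalues beyond that boundary. By Lemma \ref{low} and (\ref{lower}), every truncation except Lubkin's then has an error bounded away from zero. His is exceptional because the polynomial $\bar E_3$ of Appendix 2 vanishes identically. In the critical window, the factor $y^{-3/2}e^{\omega y^3/3}$ has the form of the Laplace transform of the Airy eigenvalue density \cite{Okounkov}, although the proof does not use this.

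We have not computed the least possible $N_0$ in Corollary \ref{envelop}. It is at least $2$, since Lemma \ref{low}(a) gives $R_1<0<T_2$ when $m\ge3$ is fixed and $n$ is large.

\section*{Appendix 1: Estimates for the generating function}

Here we prove Lemma \ref{est}. For any $s>0$, let $J$ take the value $i$ with probability proportional to $i\binom mi\binom nis^{2i}$. Let $\alpha$, $v$ and $\chi$ be its first three cumulants. Then
\[
\alpha-1=\frac s2\frac d{ds}\ln F(s^2),\qquad v=\frac s2\alpha',\qquad \chi=\frac s2v'.
\]
By (\ref{zeros}), $J-1$ is a sum of $d$ independent Bernoulli variables. Hence
\[
|\chi|\le v\le\min(\alpha-1,\ m-\alpha,\ n-\alpha).
\]
The ratio of consecutive probabilities shows that $J(J-1)$ and $s^2(m-J)(n-J)$ have the same mean, so
\begin{equation}\label{stein}
\alpha^2-\alpha+v=s^2[(m-\alpha)(n-\alpha)+v].
\end{equation}
In particular,
\begin{equation}\label{alpha}
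(\alpha-1)^2\le s^2(m-\alpha+1)(n-\alpha+1).
\end{equation}

Now let $s<1$, and put $L=sW$ and $q(x)=x^2-s^2(m-x)(n-x)$. The function $q$ increases on $[0,\infty)$, and direct calculation gives
\[
q(j)=0,\qquad q'(j)=L,\qquad j\le\frac L2,\qquad \frac s2j'=\frac{j^2}L,\qquad jL-(1-s^2)j^2=s^2D.
\]
Equation (\ref{stein}) and its derivative can be written as
\begin{equation}\label{two}
q(\alpha)=\alpha-(1-s^2)v,\qquad (q'(\alpha)-2)v+(1-s^2)\chi=\alpha(\alpha-1).
\end{equation}
The first gives $q(\alpha)>0$, while (\ref{alpha}) gives $q(\alpha-1)\le0$. So $j<\alpha\le j+1$, and $v\le j$. The second equation then gives $Lv=j^2+O(j)$. The first gives $L(\alpha-j)=j-(1-s^2)v+O(1)$. Together these yield
\begin{equation}\label{av}
v=\frac{j^2}L+O(1),\qquad \alpha=j+\frac D{W^2}+O\Bigl(\frac1L\Bigr).
\end{equation}

\emph{Part (a).} We have $G=(1-s/m)^{D+1}(1-s)^{-B}F(s^2)$ and $\Lambda=B/(1-s)+2j/s$. Therefore
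\[
t\frac d{dt}\ln G-k=-\frac sm+2\Bigl(1-\frac sm\Bigr)(\alpha-1-j).
\]
This is bounded. It stays bounded after applying $t\frac d{dt}=s(1-\frac sm)\frac d{ds}$, because $\frac s2(\alpha-j)'=v-j^2/L=O(1)$.

\emph{Part (b).} Let $U(s)=F(s^2)(1-s)^{-B}e^{-I(s)}\sqrt{s^3W}$. By (\ref{av}),
\[
\frac{U'}U=\frac2s\Bigl(\alpha-j-\frac D{W^2}\Bigr)=O\Bigl(\frac1{s^2W}\Bigr).
\]
As $W$ is nondecreasing, $\ln(U(s)/U(1))=O((1-s)/(sW))$. At $s=1$ we have $j=D/B$ and $W=B$, so
\[
U(1)=\frac{(B-1)!}{m!\,n!}\,\frac{m^mn^n}{B^B}\sqrt B=\frac{\Gamma^*(B)}{\Gamma^*(m)\Gamma^*(n)\sqrt{2\pi D}}.
\]

\emph{Part (c).} Since $(m-x)(n-x)\le(\sqrt D-x)^2$ for $x\ge0$, inequality (\ref{alpha}) gives $\alpha-1\le s\sqrt D/(1+s)$ for every $s>0$. By (\ref{HT}), for $\sigma>0$,
\[
\frac d{d\sigma}\ln\Psi'(-\sigma)\le-\frac b{1+\sigma},\qquad b=(\sqrt n-\sqrt m)^2\ge\frac n{60}\ge2.
\]
As $m\le n$, we have $\Psi(-\infty)=0$. Integration gives $\Psi(-\sigma)\le(1+\sigma)\Psi'(-\sigma)/(b-1)$. Take $\sigma=mt/(1-t)\le3$, and apply (\ref{M}) and (\ref{G}) at $-t$. We obtain
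\[
\frac{(D)_l}{l!}\,t^l\av{X_-^l}\le\av{(1+tX)^{-D}}\le\frac{4n}{b-1}\,G(-t)\le480\,G(-t),
\]
where the first inequality comes from the binomial series. \qed

\section*{Appendix 2: Truncations of fixed order}

Here we prove Lemma \ref{low}. The asymptotic expansion of the harmonic numbers turns (\ref{page}) into
\begin{equation}\label{bern}
\av{S_{m,n}}=\ln m-\frac{m^2-1}{2D}+\sum_{i=1}^M\frac{\mathrm b_{2i}\,(1-m^{-2i})}{2i\,n^{2i}}+O_M(n^{-2M-2}),
\end{equation}
uniformly in $m$, where the $\mathrm b_{2i}$ are Bernoulli numbers.

\emph{Part (a).} Take $M=1$ and subtract $\ln m+T_1$. This gives
\[
R_1=(m^2-1)\Bigl(\frac1{12D^2}-\frac1{2D(D+1)}\Bigr)+O(n^{-4}).
\]

\emph{Part (c).} For fixed $m$, (\ref{G}) shows that $T_1+\dots+T_N$ is a rational function of $n$. Its expansion in $1/n$ therefore has a positive radius of convergence. The coefficients in (\ref{bern}) grow factorially, so the two expansions differ at some order.

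\emph{Part (b).} The case $N=0$ follows from (\ref{bern}), so let $k=N+2\ge4$. Put $t=z/D$ in (\ref{G}) and expand $F$. For fixed $i$, its $i$th term contributes
\[
(1+o(1))\frac{c^iz^{2i}}{i!\,(i+1)!}\exp\Bigl((1+o(1))cz+\sum_{l\ge2}O(n^{1-l})z^l\Bigr),
\]
where the estimates are coefficientwise. Since $1/n=o(c)$, we have $n^{1-l}=o(c^{\lceil l/2\rceil})$ for $l\ge2$. Thus, for fixed $l$,
\begin{equation}\label{nubar}
\nu_l=\bar\nu_l+o(c^{\lceil l/2\rceil}),\qquad \bar\nu_l=\sum_{0\le i\le l/2}\frac{l!\,c^{l-i}}{i!\,(i+1)!\,(l-2i)!}.
\end{equation}
Define the polynomials
\[
\bar\mu_l=\sum_{\substack{r+i=l\\1\le i\le r}}\frac{l!}{i!\,(r+1)!}\binom{r-1}{i-1}c^r,\qquad
\bar E_l=\sum_{\substack{r+i=l\\2\le i\le r}}\frac{(l-2)!}{r\,(i-1)!\,(r+1)!}\binom{r-2}{i-2}c^r.
\]
The $\bar\mu_l$ are the familiar central moments of the Marchenko--Pastur law. Use the identity
\[
(i+1)\binom{r-1}{i-1}+(r+i+1)\binom{r-1}i=(r+1)\binom ri,
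\]
and the same identity with $r$ and $i$ lowered by one, to compare coefficients of $c^r$. This shows that
\[
\bar\mu_l+\bar\mu_{l+1}=\bar\nu_l\quad(l\ge1),\qquad \bar E_l+\bar E_{l+1}=\frac{\bar\mu_l}{l(l-1)}\quad(l\ge3).
\]
These are the recurrences satisfied by $\mu_l$ and $E_l$. We have $\bar\mu_1=\bar E_3=0$. For $k\ge4$, the polynomial $\bar E_k$ has nonnegative coefficients and lowest power $c^{\lceil k/2\rceil}$. It therefore suffices to prove that
\begin{equation}\label{Ebar}
E_k-\bar E_k=o(c^{\lceil k/2\rceil}).
\end{equation}

If $c$ is bounded away from zero, (\ref{Ebar}) follows from (\ref{nubar}) by running the recurrences forwards, starting from $\mu_1=0$ and $E_3=R_1\to0$.

If $c\to0$, take $t=1/(m\sqrt D)$. Then (\ref{zeros}) gives $F(s^2)\le e^{Ds^2/2}\le e^{1/2}$. The logarithm of the other factors in (\ref{G}) is $(m^2-1)t+O(nm^2t^2)=O(1)$. So $G(-t)\le G(t)=O(1)$, and Lemma \ref{est}(c) gives $\av{X_-^l}=O(c^{l/2})$. For even $l$ we also have $\av{X_+^l}\le\nu_l=O(c^{l/2})$. By H\"older's inequality, $\av{|X|^l}=O(c^{l/2})$ for every fixed $l$. Hence $\mu_l$ and $E_l$ are $O(c^{l/2})$, as are $\bar\mu_l$ and $\bar E_l$.

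Two steps of the first recurrence now give
\[
\mu_l-\bar\mu_l=\mu_{l+2}-\bar\mu_{l+2}+o(c^{\lceil l/2\rceil})=o(c^{\lceil l/2\rceil}).
\]
Two steps of the second give (\ref{Ebar}) in the same way. \qed

\end{document}
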